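# A Sharp Information Threshold for Latent Association Mining in Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of latent correlation from $n$ samples of $d$ binary variables, obtained by cutting a latent vector at unobserved random thresholds whose distribution is unknown. Suppose that the latent vector is Gaussian, that each variable is correlated with a bounded number of others, and that thresholds and correlations stay away from their extreme values. We show that the problem has a sharp transition when the mutual information $I$ between a sample and its thresholds reaches $\frac12\log n$. If $I\le(\frac12-\delta)\log n$ and $n\le d\le e^n$, the correlation matrix can be estimated, in a loss that averages over variables, at the rate $\sqrt{\log d/n}$ that is optimal for observed thresholds. The estimator needs no model for the thresholds, but it uses exhaustive search. If $I$ may be as large as $(\frac12+\delta)\log n$, no estimator is consistent, although the matrix is identified up to an error $O(I/d)$. Under the same conditions, latent class models have a transition at $n^{1+o(1)}$ classes, and a polynomial-time estimator attains the optimal rate for all monotone threshold models.

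**Keywords:** correlation mining, binary observations, latent correlation, unobserved heterogeneity, minimax rates, phase transition

## 1 Introduction

A basic difficulty in mining binary data is that two variables may occur together for either of two reasons. The variables may be associated, or the samples may differ in ways that affect both. Bodwin, Chakraborty, Zhang and Nobel (2017) formalized this distinction with a threshold model. A latent vector $Z$ carries the association, an independent random vector $\theta$ of thresholds carries the heterogeneity, and one observes only which coordinates of $Z$ fall below their thresholds. Their method, LAMB, searches for sets of variables that are correlated given $\theta$.

The model allows any distribution for $\theta$, but the central limit theorem behind LAMB treats $\theta$ as observed. In applications it is estimated under the one-factor form $\theta_j=1-\exp(-\tau\alpha_j)$. This leaves the underlying question open. How much heterogeneity can be removed when its form is unknown?

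This paper answers the question for sparse, nondegenerate Gaussian latent vectors and thresholds bounded away from 0 and 1. We measure heterogeneity by the mutual information $I=I(\theta;X)$, which in market basket terms is the amount that one basket reveals about its buyer. Errors are averaged over variables. For $n\le d\le e^n$, and each fixed $\delta>0$, the outcome is all or nothing.

- Below $(\frac12-\delta)\log n$, unknown heterogeneity costs only a constant factor in the minimax risk.
- Above $(\frac12+\delta)\log n$, one cannot even distinguish independent latent variables from a model in which the variables form pairs with a fixed positive correlation.

The failure is not one of identification, which persists while $I=o(d)$. Nor is it caused by a shortage of repeated buyer types. In our lower bound many samples have exactly the same thresholds, and knowing which ones would settle the testing problem. The obstruction is that true repeats can be imitated by a hierarchy of similar types, which we call decoys.

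We also give a polynomial-time estimator that allows non-Gaussian $Z$. Suppose that the thresholds are monotone functions of one hidden trait, or Lipschitz functions of up to three, and that $d\gg n\log n$. Then the estimator restores the pairwise central limit theorem of LAMB for all but a vanishing fraction of the variables.

### 1.1 Related Work

Clustering binary items by conditional covariance is well established in psychometrics (Zhang and Stout, 1999). For continuous data, sparse dependence can be separated from linear factors (Chandrasekaran et al., 2012; Fan et al., 2013). The closest model to ours is that of Lee and Gu (2026), who threshold block-structured Gaussian vectors within $K$ latent classes. They allow the covariance to vary with the class and obtain entrywise bounds, assuming balanced, separated classes and $n\gtrsim K^2$. With a common covariance and our averaged loss, we need neither balance nor separation, and $K$ may be nearly as large as $n$.

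**Matching on latent similarity.** Zhang et al. (2017) used inner products between rows to find similar units. Feng (2020) and Deaner et al. (2026) developed this idea into inference for treatment effects in nonlinear factor models. Li et al. (2025) observed that optimal assignment is unaffected by row-specific noise levels, and bounded its cost on low-dimensional data. The matching step of Section 4.3 rests on their observation.

**Tools.** Our bias correction is a standard Taylor series construction; see Jiao and Han (2020). Polynomial methods underlie lower bounds for unseen species (Wu and Yang, 2019), and Robins et al. (2009) give lower bounds for conditional covariances with observed covariates. Proposition 1 is related to information bounds on conditional correlations (Raghavendra and Tan, 2012; Eldan, 2020). To our knowledge, the threshold $\frac12\log n$, the decoy construction and the estimator of Section 4.2 are new.

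### 1.2 Organization

The next section gives two examples on which the lower bound is built. Section 3 describes the model and states the main theorem. Section 4 presents the estimators, and Section 5 the lower bound. Section 6 applies the results to three familiar families of thresholds. Longer proofs are in Appendix A.

## 2 Motivating Examples

Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho\in(0,1/5]$, and let $X_j=\mathbb I\{Z_j\le\Phi^{-1}(\theta_j)\}$. Write $\Gamma_\rho(a,b)$ for the covariance of $X_1$ and $X_2$ at fixed thresholds $(a,b)$. The derivative of the bivariate normal CDF in $\rho$ is its density (Plackett, 1954), so

$$0\le\Gamma_\rho(a,b)\le\frac{\arcsin\rho}{2\pi}\le\frac\rho4 .$$

The law of $(X_1,X_2)$ is determined by the means of $X_1$, $X_2$ and $X_1X_2$. Fix $a,b\in[1/4,3/4]$.

**Example 1.** (Heterogeneity creates association) Let the latent variables be independent, and let the thresholds be $(a+u,b+u)$ or $(a-u,b-u)$ with equal probability, where $u=\Gamma_\rho(a,b)^{1/2}$. The three means are $a$, $b$ and $ab+u^2$. These are also the means under correlation $\rho$ and fixed thresholds $(a,b)$.

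**Example 2.** (Heterogeneity conceals association) Let the correlation be $\rho$, and let the thresholds be $(a+u,b-u)$ or $(a-u,b+u)$ with equal probability. By the intermediate value theorem, some $u\in[0,\sqrt\rho/2]$ satisfies

$$u^2=\tfrac12\{\Gamma_\rho(a+u,b-u)+\Gamma_\rho(a-u,b+u)\}.$$

The three means are then $a$, $b$ and $ab$, as under independence and fixed thresholds $(a,b)$.

In dimension $d$, let $\Sigma^{(0)}$ be the identity matrix. Let $\Sigma^{(1)}$ have correlation $\rho$ within the pairs $\{1,2\},\{3,4\},\ldots$ and zero elsewhere. Write $P^{(s)}_\theta$ for the law of $X$ under $\Sigma^{(s)}$ and fixed thresholds $\theta$. Applying Example 1 independently to each pair defines a Markov kernel $Q_1$ on threshold vectors, and Example 2 likewise defines $Q_0$. An unpaired coordinate is left alone. Each kernel moves every coordinate by at most $\sqrt\rho/2$, and

$$P^{(s)}_\theta=\int P^{(1-s)}_{\theta'}\,Q_s(\theta,d\theta'),\qquad s=0,1. \tag{1}$$

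Thus either correlation structure can imitate the other. Exact imitation uses $2^{\lfloor d/2\rfloor}$ threshold vectors. We will see that about $n$ of them suffice to deceive an analyst with $n$ samples.

## 3 Threshold model and threshold information

**Definition 3.1.** (Threshold Model; Bodwin et al., 2017) Let $Z\in\mathbb R^d$, $d\ge2$, have continuous marginal CDFs $F_j$, and let $\theta\sim\nu$ in $(0,1)^d$ be independent of $Z$. The observed vector is $X_j=\mathbb I\{Z_j\le F_j^{-1}(\theta_j)\}$. The *latent correlation* is

$$\psi(j,k)=\mathbb E(U_jU_k),\qquad U_j=\frac{X_j-\theta_j}{\sqrt{\theta_j(1-\theta_j)}}.$$

The data are independent copies $X_1,\ldots,X_n$ of $X$, with entries $X_{ij}$. Their unobserved threshold vectors $\theta_1,\ldots,\theta_n$ form the rows of a matrix $\Theta$.

**Definition 3.2.** (Regular Model) Fix $\kappa\in(0,1/4]$ and $m\ge2$. A threshold model is *regular* if

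(i) $\theta\in[\kappa,1-\kappa]^d$ almost surely, and

(ii) there is a graph on $[d]$, with all degrees less than $m$, such that two disjoint groups of coordinates of $Z$ are independent whenever no edge joins them.

It is *regular Gaussian* if, in addition, $Z\sim\mathcal N_d(0,\Sigma)$ for a correlation matrix with $|\Sigma_{jk}|\le1-\kappa$ for $j\neq k$.

The graph is unknown. In the Gaussian case, (ii) says that each row of $\Sigma$ has at most $m$ nonzero entries.

**Definition 3.3.** (Threshold Information) The threshold information is the mutual information $I(\theta;X)$, in nats. It is at most the entropy of $\nu$.

By Example 1, a single bit of heterogeneity can imitate a single correlated pair. No bound of order $\log n$ on the information can therefore protect every entry of $\Sigma$. We instead charge each variable for its error against an adversarially chosen partner.

**Definition 3.4.** (Matching Loss) For a symmetric $d\times d$ matrix $B$, let

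$$\|B\|_{\mathcal M}=\frac2d\max_M\sum_{\{j,k\}\in M}|B_{jk}|,$$

where $M$ ranges over matchings, that is, families of disjoint pairs in $[d]$.

This is a seminorm. If $|B_{jk}|\le t+a_j+a_k$ for all $j\ne k$, with $t,a_j\ge0$, then $\|B\|_{\mathcal M}\le t+2d^{-1}\sum_ja_j$. Conversely, deleting at most $d\|B\|_{\mathcal M}/t$ variables leaves no off-diagonal entry larger than $t$ in absolute value: delete a maximal matching of such entries. A consistent estimator therefore distinguishes zero correlations from those of fixed size among all but $o(d)$ variables.

For vectors we write $\langle x,y\rangle=d^{-1}\sum_jx_jy_j$ and $\|x\|^2=\langle x,x\rangle$. Diameters refer to this norm, and $|x|$ is the ordinary Euclidean norm. We put

$$\eta=\sqrt{2m\log n/d}.$$

Throughout, $\delta\in(0,1/2)$ is fixed and $n$ is large enough in terms of $\delta$. Positive constants $c,C$ depend only on $\kappa$ and $\delta$ unless stated otherwise.

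### 3.1 Identification

**Proposition 1.** If two regular models give $X$ the same law, and have threshold informations $I$ and $I'$, then

$$\|\psi-\psi'\|_{\mathcal M}\le Cm\,(I+I')/d.$$

For regular Gaussian models the same bound holds for $\|\Sigma-\Sigma'\|_{\mathcal M}$.

**Remark:** For fixed $m$ the order is exact. In (1), take $s=1$ and $\theta=\theta^0:=(\frac12,\ldots,\frac12)$. One side has no threshold information, and the other has at most $4u^2d\le\rho d$. The two correlation matrices are at distance at least $2\rho/3$.

### 3.2 The sharp threshold

Let $\mathcal R(H)=\inf_{\hat\Sigma}\sup\mathbb E\|\hat\Sigma-\Sigma\|_{\mathcal M}$, where the supremum is over all regular Gaussian models with $I(\theta;X)\le H$.

**Theorem 1.** (Information Threshold) Fix $\kappa$, $m$ and $\delta$, and let constants depend on all three. For all large $n$ the following hold.

(i) If $0\le H\le(\frac12-\delta)\log n$, then

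$$\mathcal R(H)\le C\Big(\sqrt{\tfrac{\log d}{n}}+\sqrt{\tfrac{\log n}{d}}\Big).$$

If also $n\le d\le e^n$, then $c\sqrt{\log d/n}\le\mathcal R(H)\le C\sqrt{\log d/n}$, and the lower bound holds even if $\Theta$ is observed.

(ii) If $H\ge(\frac12+\delta)\log n$, then $\mathcal R(H)\ge c$ for every $d\ge2$.

In particular, $\frac12\log n$ is the threshold for consistency whenever $\log n=o(d)$ and $\log d=o(n)$. The proof passes through a geometric description of $\nu$.

**Definition 3.5.** (Majority Resolution) Let $\epsilon_\delta(\nu)$ be the infimum of those $\epsilon$ for which some union of at most $n^{1-\delta}$ Borel sets, each of squared diameter at most $\epsilon$, has $\nu$-probability at least $\frac12+\delta$.

**Lemma 1.1.** In a regular model with $I(\theta;X)\le(\frac12-\delta)\log n$, we have $\epsilon_{\delta/2}(\nu)\le\min(1,16\eta^2)\le4\eta$.

**Lemma 1.2.** If $n\le d\le e^n$, the minimax risk over regular Gaussian models with known thresholds $\theta\equiv\theta^0$ is at least $c\sqrt{\log d/n}$.

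*Proof of Theorem 1.* The upper bound follows from Lemma 1.1 and Theorem 2 below, applied with $\delta/2$. For $d\ge n$ we have $\log n/d\le\log d/n$. The lower bound in (i) is Lemma 1.2. Part (ii) follows from Theorem 4 with $\rho=1/(4L^2)$. $\square$

## 4 Estimation without a model for the thresholds

Both of our estimators collect similar samples into groups, compute a nearly unbiased statistic in each group, and average.

### 4.1 The group statistic

Fix $j<k$; all estimates are extended symmetrically. Put

$$W_i=(X_{ij},X_{ik},X_{ij}X_{ik}),\qquad p_i=p(\theta_i)=\mathbb E(W_i\mid\theta_i).$$

Each of our targets has the form $\mathbb Ef(p(\theta))$ for a smooth, compactly supported function $f$ on $\mathbb R^3$ that depends only on $\kappa$.

- For $\psi(j,k)$, let $f(a,b,w)=(w-ab)/\sqrt{a(1-a)b(1-b)}$ on a neighborhood of $[\kappa,1-\kappa]^2\times[0,1]$.
- For $\Sigma_{jk}$, note that $(a,b,\rho)\mapsto(a,b,ab+\Gamma_\rho(a,b))$ is a diffeomorphism of $(0,1)^2\times(-1,1)$ onto an open set. Let $f$ be the third coordinate of its inverse on the compact set allowed by Definition 3.2. Then $f(p_i)=\Sigma_{jk}$ for every $i$.

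Groups have size $N=\lceil n^{\delta/2}\rceil$. For a group $S\subset[n]$, let $\bar W_S$ be the average of $W_i$ over $S$, and let $v_j(S)$ be the empirical variance of $\{\theta_{ij}:i\in S\}$.

**Lemma 2.1.** There is an explicit function $h$, with $\|h\|_{C^2}\le C$ and $\|h-f\|_{C^1}\le C/N$, such that for every fixed group $S$ in a regular model

$$\Big|\mathbb E\{h(\bar W_S)\mid\Theta\}-\frac1N\sum_{i\in S}f(p_i)\Big|\le C\{n^{-1}+v_j(S)+v_k(S)\}.$$

### 4.2 The consensus estimator

Here $f$ is the function for $\Sigma$. Let $K=\lfloor n^{1-\delta}\rfloor$, $n'=\lfloor\delta n/(4N)\rfloor$ and $G_{il}=\langle X_i,X_l\rangle$. For large $n$ we have $KN\le\delta n/4$ and $n'N\ge\delta n/8$.

A *design* $\mathcal S$ is a family of $n'$ disjoint groups. It yields the matrix

$$T_{\mathcal S}(j,k)=\frac1{n'}\sum_{S\in\mathcal S}h(\bar W_S).$$

A *candidate* is a family of at most $K$ disjoint clusters that together contain at least $n/2$ samples. A design *fits* a candidate if each of its groups lies inside one cluster. Every candidate has such a design, since $n/2-KN\ge n'N$. The procedure is as follows.

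1. Give each candidate a score, equal to the least $\lambda\ge0$ with both of the following properties.

   (a) For some $g\in\mathbb R^n$, the numbers $D(i,l)=g_i+g_l-2G_{il}$, $i\ne l$, are all nonnegative, and are at most $\lambda$ when $i$ and $l$ share a cluster.

   (b) Any two designs that fit the candidate satisfy $\|T_{\mathcal S}-T_{\mathcal S'}\|_{\mathcal M}\le\lambda$.

2. Select a candidate of least score.

3. Output $\hat\Sigma=T_{\mathcal S}$ for any design that fits it.

The vector $g$ stands in for the squared norms $\|\theta_i\|^2$, which the data do not reveal. Condition (a) alone does not show that the members of a cluster have similar thresholds. The proof shows that this holds for enough of them, because any two majorities overlap.

**Theorem 2.** (Bound for Arbitrary Thresholds) The consensus estimator depends only on $\kappa$ and $\delta$. In every regular Gaussian model,

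$$\mathbb E\|\hat\Sigma-\Sigma\|_{\mathcal M}\le C\{\zeta+\epsilon_\delta(\nu)\},\qquad\text{where }\ \zeta=\sqrt{\tfrac{m\log d}{n}}+\sqrt{\tfrac{m\log n}{d}}.$$

The main probabilistic step is the following uniform bound. Let $V(\mathcal S)$ be the largest value of $\|\theta_i-\theta_l\|^2$ within a group of $\mathcal S$.

**Lemma 2.2.** In a regular Gaussian model, with probability at least $1-1/n$, every design satisfies $\|T_{\mathcal S}-\Sigma\|_{\mathcal M}\le C\{\zeta+V(\mathcal S)\}$.

### 4.3 The balanced matching estimator

When nearly all samples have close neighbors, exhaustive search can be avoided and $Z$ need not be Gaussian. Call an $n\times n$ binary matrix *balanced* if it has zero diagonal and all its row and column sums equal $N$. Assume $d\ge20m$, and take the function $f$ for $\psi$. Repeat the following steps independently for $t=1,\ldots,R=\lceil200\log(nd)\rceil$.

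1. Draw $s=\lfloor d/(20m)\rfloor$ pilot variables $j_1,\ldots,j_s$ uniformly with replacement. Let $G^{(t)}_{il}=s^{-1}\sum_{q\le s}X_{ij_q}X_{lj_q}$.

2. Find a balanced matrix $A$ that maximizes $\sum_{i,l}A_{il}G^{(t)}_{il}$, breaking ties by a fixed rule. Put $S_i=\{l:A_{il}=1\}$.

3. For each pair, compute $T^{(t)}(j,k)=n^{-1}\sum_ih(\bar W_{S_i})$.

Output the entrywise median $\tilde\psi$ of $T^{(1)},\ldots,T^{(R)}$. Step 2 is a transportation problem, so the procedure runs in polynomial time. Its accuracy is governed by

$$\Delta_\delta(\nu)=\mathbb E\min_{A\text{ balanced}}\frac1{nN}\sum_{i,l}A_{il}\|\theta_i-\theta_l\|^2 .$$

**Theorem 3.** (Polynomial-Time Estimation) In every regular model with $d\ge20m$, there are random weights $a_j\ge0$, with $d^{-1}\sum_j\mathbb Ea_j\le\Delta_\delta(\nu)+C\eta$, for which the following hold.

(i) With probability at least $1-C/n$, for all $j\ne k$,

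$$|\tilde\psi(j,k)-\psi(j,k)|\le C\big\{\sqrt{\log(nd)/n}+a_j+a_k\big\}.$$

In a regular Gaussian model, the other choice of $f$ gives an estimator $\tilde\Sigma$ of $\Sigma$ with the same bound.

(ii) Suppose that $Z_j$ and $Z_k$ are independent, and let $\hat\psi(j,k)=n^{-1}\sum_iU_{ij}U_{ik}$ be the LAMB statistic computed with the true thresholds. Then

$$\mathbb E|\tilde\psi(j,k)-\hat\psi(j,k)|\le C\{\mathbb E(a_j+a_k)+(nN)^{-1/2}\}.$$

In particular, $\sqrt n\,\tilde\psi(j,k)\xrightarrow{d}\mathcal N(0,1)$ if $\mathbb E(a_j+a_k)=o(n^{-1/2})$.

**Lemma 3.1.** Suppose that, for each $K\ge1$, the law $\nu$ is concentrated on a union of $K$ sets of squared diameter at most $e_K$. Then

$$\Delta_\delta(\nu)\le\frac{2(N+1)}{n}\sum_{K\le n/(N+1)}e_K .$$

**Remark:** Suppose that $|\theta_j-\theta'_j|\le\Lambda\|\theta-\theta'\|$ for all $j$ and all $\theta,\theta'$ in the support of $\nu$. The weights constructed in the proof then satisfy $a_j\le\Lambda^2d^{-1}\sum_ka_k$, so there are no exceptional variables.

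## 5 Lower bound

We return to the matrices $\Sigma^{(0)}$ and $\Sigma^{(1)}$ of Section 2.

**Theorem 4.** (Decoys) Let $L=2\lceil3/\delta\rceil$, $d\ge2$ and $0<\rho\le1/(4L^2)$. There are priors $\Pi_0,\Pi_1$ on threshold distributions $\nu$ with the following properties.

(i) Almost surely, $\nu$ is supported on at most $n^{1+\delta}$ points, whose coordinates are within $L\sqrt\rho/2\le1/4$ of $1/2$.

(ii) With probability tending to one, uniformly in $d$ and $\rho$, the entropy of $\nu$ is at most $(\frac12+\delta)\log n$.

(iii) Let $\mathbb P_\sigma$ be the law of the $n$ samples when $\nu\sim\Pi_\sigma$ and $\Sigma=\Sigma^{(\sigma)}$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $C/n$.

Consequently, for every estimator, $\|\hat\Sigma-\Sigma^{(\sigma)}\|_{\mathcal M}\ge\rho/3$ with probability at least $\frac12-C/n$ under one of the two laws.

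A simpler argument would replace the kernel in (1) by $K$ random draws from it. That succeeds when $K\gg n^2$, since then no threshold vector appears twice. With $n^{1+\delta}$ vectors there are many repeats, and they are informative. If $\theta_i=\theta_l$, the average of $(X_{ij}-X_{lj})(X_{ik}-X_{lk})$ over the pairs of $\Sigma^{(1)}$ has variance $O(1/d)$. Its mean is zero under $\Sigma^{(0)}$ and at least $c\rho$ under $\Sigma^{(1)}$.

Our construction gives the competing model a small population that imitates these repeats. That population has repeats of its own, which the first model imitates with a still smaller population, and so on. The two kernels alternate, and the resulting errors cancel exactly up to the last step.

To make this precise, fix $s\in\{0,1\}$ and a word $\mathbf b=(b_1,\ldots,b_\ell)$ of positive integers with $0\le\ell\le L$. Grow a tree from the root $\theta^0$. Each vertex at depth $q-1$ receives $b_q$ children, drawn independently from the kernel $Q_{s+q-1}$, with indices read modulo 2. Given the tree, generate $L$ independent samples, each by choosing a uniform leaf $\theta$ and drawing from $P_\theta^{(s+\ell)}$. Let $\Lambda_s(\mathbf b)$ be the unconditional joint law of these $L$ samples.

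**Lemma 4.1.** Let $\ell<L$, and let $\mathbf b\,x$ be the word $\mathbf b$ followed by the letter $x$. Then $\Lambda_s(\mathbf b\,x)$ is a polynomial in $1/x$ of degree less than $L$, and the value of this polynomial at zero is $\Lambda_s(\mathbf b)$.

## 6 Application: Three families of thresholds

**Corollary 1.** Fix $\kappa$ and $m$, and let $n\le d\le e^n$. Consider the minimax matching risk for $\Sigma$ over regular Gaussian models in each family below. Constants may also depend on $m$ and $r$.

(i) *Latent classes.* Let $\nu$ be supported on at most $K$ points, with arbitrary weights and locations. The risk has order $\sqrt{\log d/n}$ if $K\le n^{1-\delta}$. It is bounded away from zero if $K\ge n^{1+\delta}$.

(ii) *Monotone thresholds.* Let $\theta_j=\phi_j(\tau)$, with unknown nondecreasing functions $\phi_j$ and a scalar $\tau$ of unknown law. The risk has order $\sqrt{\log d/n}$.

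(iii) *Several traits.* Let $\theta_j=\phi_j(\tau)$, where $\tau\in[0,1]^r$ has unknown law and each $\phi_j$ is 1-Lipschitz in the supremum norm. The risk has order $\sqrt{\log d/n}$ for $r\le3$. For $r\ge4$ and $d$ at most polynomial in $n$, it is $n^{-2/r+o(1)}$.

Balanced matching attains the rate in (ii), and in (iii) for $r\le3$. For $r\ge4$ it attains the exponent to within any fixed amount.

*Proof.* Every family contains the constant threshold $\theta^0$, so Lemma 1.2 applies. In (i), $\epsilon_\delta(\nu)=0$ when $K\le n^{1-\delta}$. The claims follow from Theorems 2 and 4.

In (ii), any two threshold vectors are ordered coordinatewise. Hence $\|\theta-\theta'\|^2$ is at most the absolute difference of their coordinate means, and we may take $e_K=1/K$. In (iii), dividing the cube into subcubes gives $e_K=4K^{-2/r}$.

Lemma 3.1 now gives $\Delta_\delta\le C(N/n)^{2/3}$ in (ii) and for $r\le3$. With $\delta=1/4$ this is $O(n^{-7/12})$. For $r\ge4$ it gives $\Delta_\delta\le C(N/n)^{2/r}$. The upper bounds follow from Theorem 3(i).

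For the remaining lower bound, put $J=\lceil n^{(1+\delta)/r}\rceil$ and apply Theorem 4 with $\rho=(LJ)^{-2}$. Assign the support points of $\nu$ to distinct points of the grid $\{1/J,\ldots,1\}^r$. Any two support points differ by at most $1/J$ in each coordinate. Each $\phi_j$ is therefore 1-Lipschitz on the assigned points, and it extends to a 1-Lipschitz map from the cube to $[1/4,3/4]$. The risk is thus at least $cn^{-2(1+\delta)/r}$, and $\delta$ is arbitrary. $\square$

**Remark:** Family (ii) contains the one-factor model of Bodwin et al. (2017) whenever its thresholds satisfy Definition 3.2(i). The bounds on $\Delta_\delta$ do not use normality. In (ii), and in (iii) with $r\le3$, suppose that $m$ is fixed and $d/(n\log n)\to\infty$. Markov's inequality then gives $\mathbb Ea_j=o(n^{-1/2})$ uniformly outside a set of $o(d)$ variables. The normal limit in Theorem 3(ii) holds for all independent pairs among the rest.

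## 7 Conclusion

For regular Gaussian models with bounded $m$ and $n\le d\le e^n$, heterogeneity of unknown form can be removed at no cost in rate up to $\frac12\log n$ nats, to first order. Beyond that point it cannot be removed without further assumptions, although identification survives much longer.

Three limitations remain. We do not know whether the rate in Theorem 1 can be attained in polynomial time near the threshold. Our constants depend on $\kappa$, so the results do not cover items whose frequencies tend to zero. Finally, the guarantees concern pairwise correlations, and we do not analyze the iterative search of LAMB.

## A Proofs and Derivations

We use the Hoeffding, bounded differences, Efron–Stein, Pinsker and Fano inequalities in their standard forms (Boucheron et al., 2013). A centered variable $Y$ has *proxy* $\sigma^2$ if $\mathbb Ee^{xY}\le e^{x^2\sigma^2/2}$ for all real $x$. Three facts will be used repeatedly.

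**(F1)** Suppose that a family of variables can be split into $\chi$ classes, each consisting of independent variables. By Hölder's inequality, their sum has proxy $\chi$ times the sum of their proxies (Janson, 2004). In a regular model, given $\Theta$, greedy coloring splits the $d$ columns into $m$ such classes. It splits the pairs of columns in any matching into $2m$ such classes.

**(F2)** Given $\Theta$, and for $i\ne l$, (F1) shows that $G_{il}-\langle\theta_i,\theta_l\rangle$ has proxy $m/(4d)$. The maximum of its absolute value over $i\ne l$ therefore has mean at most $\eta$, and exceeds $\eta$ with probability at most $n^{-2}$.

**(F3)** A copula is 1-Lipschitz in each argument. Hence

$$|p(\theta)-p(\theta')|^2\le3\{(\theta_j-\theta_j')^2+(\theta_k-\theta_k')^2\}.$$

**Proof of Proposition 1.** Couple the threshold vectors $\theta,\theta'$ of the two models so that they are conditionally independent given $X$. For a pair $e=\{j,k\}$, let $W_e$ be the vector of Section 4.1, and put

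$$p_e=\mathbb E(W_e\mid\theta),\qquad p'_e=\mathbb E(W_e\mid\theta'),\qquad\bar p_e=\mathbb E(W_e\mid\theta,\theta').$$

Since $\mathbb E(\bar p_e\mid\theta)=p_e$, Taylor's theorem and Pinsker's inequality give

$$|\mathbb Ef(\bar p_e)-\mathbb Ef(p_e)|\le C\,\mathbb E|\bar p_e-p_e|^2\le C\,I(W_e;\theta'\mid\theta).$$

Split a matching into $2m$ classes as in (F1). Within a class the $W_e$ are independent given $\theta$, so their informations sum to at most

$$I(X;\theta'\mid\theta)\le I(X,\theta;\theta')=I(X;\theta')=I'.$$

Summing over the matching gives $\sum_e|\mathbb Ef(\bar p_e)-\mathbb Ef(p_e)|\le CmI'$. The same argument with the models exchanged gives $\sum_e|\mathbb Ef(\bar p_e)-\mathbb Ef(p'_e)|\le CmI$. Add the two bounds, for either choice of $f$. $\square$

**Proof of Lemma 1.1.** Define

$$\omega(\theta)=\int\exp\{-|\theta-\theta'|^2/(2m)\}\,\nu(d\theta')\in(0,1].$$

Apply the variational formula for relative entropy to the law of $\theta$ given $X$, with test function $-|X-\theta|^2/m$. This gives

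$$I(\theta;X)\ge-\mathbb E\log\int\exp\Big\{\frac{2(X-\theta)\cdot(\theta'-\theta)-|\theta'-\theta|^2}{m}\Big\}\,\nu(d\theta').$$

Given $\theta$, the variable $(X-\theta)\cdot v$ has proxy $m|v|^2/4$ by (F1). The conditional mean of the integral is therefore at most $\omega(\theta)$. By Jensen's inequality, $\mathbb E\log\{1/\omega(\theta)\}\le I(\theta;X)$.

Let $E=\{\theta:\omega(\theta)\ge n^{\delta-1}\}$. Markov's inequality gives

$$\nu(E)\ge1-\frac{1/2-\delta}{1-\delta}\ge\frac12+\frac\delta2 .$$

When $\|\theta-\theta'\|>\eta$, the integrand defining $\omega$ is less than $1/n$. The ball of radius $\eta$ about any point of $E$ thus has probability at least $n^{\delta-1}-n^{-1}\ge n^{\delta/2-1}$. A maximal subset of $E$ with pairwise distances exceeding $2\eta$ therefore has at most $n^{1-\delta/2}$ points. The balls of radius $2\eta$ about these points cover $E$, and have squared diameter at most $16\eta^2$. The bound $1$ is trivial. $\square$

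**Proof of Lemma 1.2.** Let $q=\lfloor d/2\rfloor$ and $\rho^2=\log q/(16n)\le1/16$. For a permutation $\pi$ of $[q]$, let $\Sigma_\pi$ have correlation $\rho$ between $j$ and $q+\pi(j)$ for each $j\le q$, and zero elsewhere.

At most $2^qq^{q/2}$ permutations differ from a given one in fewer than $q/2$ places. For large $q$ we can therefore select $\exp(\frac14q\log q)$ permutations, any two of which differ in at least $q/2$ places. Their matrices are at distance at least $\rho/3$.

The law of one correlated binary pair has $\chi^2$ divergence $16\Gamma_\rho(\frac12,\frac12)^2\le\rho^2$ from the uniform law. The relative entropy of the data from the uniform law is thus at most $nq\rho^2=\frac1{16}q\log q$. Fano's inequality completes the proof. $\square$

**Proof of Lemma 2.1.** Let $q=\lceil2/\delta\rceil$, so that $N^{-q}\le1/n$. Suppose first that the $W_i$ in the group have a common mean $p$. Each centered moment of $\bar W$ of positive order is a polynomial in $p$ and $1/N$ that is divisible by $1/N$. Also $\mathbb E|\bar W-p|^{2q}\le CN^{-q}$. Taylor's theorem therefore gives, for smooth compactly supported $u$,

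$$\mathbb Eu(\bar W)=u(p)+\sum_{t=1}^{q-1}N^{-t}\mathcal L_tu(p)+O(N^{-q}),$$

uniformly in $p$. Here the $\mathcal L_t$ are differential operators with polynomial coefficients, not depending on $N$. Define

$$h_0=f,\qquad h_s=-\sum_{t=1}^s\mathcal L_th_{s-t},\qquad h=\sum_{s=0}^{q-1}N^{-s}h_s .$$

The stated norm bounds hold. All terms of orders $1,\ldots,q-1$ cancel, so $\mathbb Eh(\bar W)=f(p)+O(1/n)$.

In general, let $\mu_i$ be the law of $W_i$ given $\Theta$, and let $\bar\mu$ and $\bar p$ be the averages of $\mu_i$ and $p_i$ over $S$. The four possible values of $W_i$ are affinely independent. Hence $\mu_i-\bar\mu$ has total variation at most $C|p_i-\bar p|$.

Let $\Psi(x)$ be the mean of $h(\bar W)$ under independent laws $\bar\mu+x(\mu_i-\bar\mu)$, for $0\le x\le1$. By symmetry, $\Psi'(0)=0$. The second derivative is a sum over $i\ne l$ of integrals of $h(\bar W)$ in which $W_i$ and $W_l$ are integrated against $\mu_i-\bar\mu$ and $\mu_l-\bar\mu$. These signed measures have mass zero, and mixed second differences of $h(\bar W)$ are $O(N^{-2})$. Therefore

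$$|\Psi''(x)|\le\frac{C}{N^2}\Big(\sum_{i\in S}|p_i-\bar p|\Big)^2\le\frac CN\sum_{i\in S}|p_i-\bar p|^2 .$$

The right side bounds $|\Psi(1)-\Psi(0)|$. By Taylor's theorem it also bounds $|f(\bar p)-N^{-1}\sum_if(p_i)|$, after enlarging $C$. By (F3) it is at most $C\{v_j(S)+v_k(S)\}$. Finally, $\Psi(0)=f(\bar p)+O(1/n)$ by the first case. $\square$

**Proof of Lemma 2.2.** Condition on $\Theta$. For each group of $\mathcal S$ we have $d^{-1}\sum_jv_j(S)\le V(\mathcal S)$. Since $f(p_i)=\Sigma_{jk}$, Lemma 2.1 gives

$$\|\mathbb E(T_{\mathcal S}\mid\Theta)-\Sigma\|_{\mathcal M}\le C\{n^{-1}+V(\mathcal S)\}.$$

The entry $T_{\mathcal S}(j,k)$ depends on $n'N$ samples, and changing one of them changes it by at most $C/(n'N)$. After centering it therefore has proxy $C/n$. By (F1), any signed sum of centered entries over a matching has proxy $Cmd/n$.

There are at most $n^n$ designs and at most $(2d)^d$ signed matchings. With probability at least $1-1/n$, all of these sums are at most

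$$C\{(md/n)(n\log n+d\log d)\}^{1/2}\le Cd\zeta .$$

Multiplying by $2/d$ completes the proof. $\square$

**Proof of Theorem 2.** Fix $\epsilon>\epsilon_\delta(\nu)$. Choose at most $K$ disjoint sets, of squared diameter at most $\epsilon$ and total probability at least $\frac12+\delta$. Let $\mathcal C^*$ be the family of clusters formed by the samples whose thresholds lie in each set.

Outside an event of probability $C/n$, three things hold: $\mathcal C^*$ covers at least $(1+\delta)n/2$ samples, the maximum in (F2) is at most $\eta$, and the conclusion of Lemma 2.2 holds. The loss is bounded, so we may restrict attention to this case.

Put $g_i^*=\|\theta_i\|^2+\eta$ and $D^*(i,l)=g^*_i+g^*_l-2G_{il}$. Then

$$\|\theta_i-\theta_l\|^2\le D^*(i,l)\le\|\theta_i-\theta_l\|^2+4\eta. \tag{2}$$

By (2) and Lemma 2.2, the candidate $\mathcal C^*$ satisfies (a) with $g^*$, and satisfies (b), at level $\lambda^*=C(\zeta+\epsilon)$. The selected candidate $\hat{\mathcal C}$ therefore satisfies (a) and (b) at level $\lambda^*$, with some vector $g$ and associated numbers $D$.

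Let $z_i=g_i-g_i^*$. If $i\ne l$ share a cluster of $\mathcal C^*$, then

$$0\le D(i,l)=D^*(i,l)+z_i+z_l\le\lambda^*+z_i+z_l .$$

Each cluster of $\mathcal C^*$ thus has at most one member with $z_i<-\lambda^*/2$.

At least $\delta n/2$ samples are covered by both $\mathcal C^*$ and $\hat{\mathcal C}$. Discard the at most $K$ of these with $z_i<-\lambda^*/2$. Divide the rest into groups of size $N$ within the clusters of $\hat{\mathcal C}$, losing at most $K(N-1)$ more. At least $(\delta n/2-KN)/N\ge n'$ groups result, so we obtain a design $\mathcal S$ that fits $\hat{\mathcal C}$. Within any of its groups, (2) gives

$$\|\theta_i-\theta_l\|^2\le D^*(i,l)=D(i,l)-z_i-z_l\le2\lambda^* .$$

Lemma 2.2 now gives $\|T_{\mathcal S}-\Sigma\|_{\mathcal M}\le C\lambda^*$, and (b) gives $\|\hat\Sigma-T_{\mathcal S}\|_{\mathcal M}\le\lambda^*$. Let $\epsilon$ decrease to $\epsilon_\delta(\nu)$. $\square$

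**Proof of Theorem 3.** For the matrix $A$ selected in round $t$, define

$$a_j^{(t)}=\frac1{nN}\sum_{i,l}A_{il}(\theta_{ij}-\theta_{lj})^2,\qquad a_j=\frac1R\sum_ta_j^{(t)} .$$

Let $\xi=\max_{i\ne l}|G^{(t)}_{il}-\langle\theta_i,\theta_l\rangle|$. Hoeffding's lemma for the pilot draws, together with (F2), gives $\mathbb E\xi\le C\sqrt{\log n/s}+\eta\le C\eta$. For every balanced matrix $B$,

$$\frac1{nN}\sum_{i,l}B_{il}\|\theta_i-\theta_l\|^2=\frac2n\sum_i\|\theta_i\|^2-\frac2{nN}\sum_{i,l}B_{il}\langle\theta_i,\theta_l\rangle .$$

The selected matrix therefore minimizes the left side to within $4\xi$. This proves the bound on $d^{-1}\sum_j\mathbb Ea_j$.

Call a round *clean* for $\{j,k\}$ if its pilots avoid $j$, $k$ and their neighbors in the graph. A round fails to be clean with probability at most $2ms/d\le1/10$. By Hoeffding's inequality, more than $R/5$ rounds fail with probability at most $(nd)^{-4}$.

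In a clean round, condition on $\Theta$, the pilot indices and the pilot columns. The groups are then fixed, and the $W_l$ remain independent with means $p_l$. Write $\alpha_t=a_j^{(t)}+a_k^{(t)}$. Each sample belongs to exactly $N$ groups, and $n^{-1}\sum_iv_j(S_i)\le a_j^{(t)}$. By Lemma 2.1, the conditional mean of $T^{(t)}(j,k)$ is

$$\frac1n\sum_lf(p_l)+O(n^{-1}+\alpha_t). \tag{3}$$

(i) Changing one $W_l$ changes $T^{(t)}(j,k)$ by at most $C/n$. The terms $f(p_l)$ are bounded and i.i.d., with mean equal to the target. By concentration and a union bound, with probability at least $1-C/n$, the error for every pair in each of its clean rounds is at most $C\{\sqrt{\log(nd)/n}+\alpha_t\}$.

At most $R/5$ rounds have $\alpha_t>5(a_j+a_k)$. At least $3R/5$ rounds therefore satisfy the asserted bound, and so does the median.

(ii) Independence gives $f(p_l)=0$, and differentiation gives $\nabla f(p_l)\cdot(W_l-p_l)=U_{lj}U_{lk}$. In a clean round, replacing $W_l$ by an independent copy changes $T^{(t)}-\hat\psi$ by at most

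$$\frac{C}{nN}\sum_{i:\,l\in S_i}\big(|\bar W_{S_i}-p_l|+N^{-1}\big).$$

Here we used the norm bounds on $h$ and $h-f$. By the Efron–Stein and Cauchy–Schwarz inequalities and (F3), the conditional variance of $T^{(t)}-\hat\psi$ is at most $C(N^{-1}+\alpha_t)/n$. Together with (3), this bounds the conditional mean of $|T^{(t)}-\hat\psi|$ by $C\{\alpha_t+(nN)^{-1/2}\}$.

At least half of the rounds have $|T^{(t)}-\hat\psi|\ge|\tilde\psi-\hat\psi|$. When at most $R/5$ rounds are not clean, it follows that

$$|\tilde\psi-\hat\psi|\le\frac{10}{3R}\sum_{t\text{ clean}}|T^{(t)}-\hat\psi| .$$

Taking expectations gives the stated bound. The variables $U_{ij}U_{ik}$ are bounded and i.i.d., with mean zero and variance one, which gives the normal limit. $\square$

**Proof of Lemma 3.1.** Take $K=\lfloor n/(N+1)\rfloor,\ldots,2$ in turn. At stage $K$ at least $K(N+1)$ samples remain, so $N+1$ of them have thresholds in one of the $K$ sets. Remove these as a block. The samples left at the end, numbering between $N+1$ and $2N+1$, form a last block.

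Order each block cyclically and join every sample to the next $N$. The resulting matrix is balanced. Stage $K$ contributes at most $(N+1)e_K/n$ to its cost, and the last block at most $(2N+1)e_1/n$. $\square$

**Proof of Lemma 4.1.** Choose the leaf of each sample by choosing a parent at depth $\ell$ and, independently, a uniform label in $[x]$. Equality of labels defines a partition of the $L$ samples. Two samples share a leaf exactly when they have the same parent and lie in the same part. Given the partition, their joint law therefore does not depend on $x$.

With $u=1/x$, a specified partition with $q$ parts has probability

$$u^{L-q}\prod_{i=1}^{q-1}(1-iu).$$

This polynomial has degree $L-1$. At $u=0$ it equals one if $q=L$, and zero otherwise. When $q=L$, the leaves are conditionally independent draws from $Q_{s+\ell}$, given their parents. By (1), the samples then have law $\Lambda_s(\mathbf b)$. $\square$

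**Proof of Theorem 4.** Let $\gamma=\delta/3$, so that $L$ is even and $\gamma L\ge2$. Put $b=\lceil n^\gamma\rceil$, which is at least $2L$ for large $n$.

*Step 1: Interpolation.* Let $\mathcal B=\{1,\ldots,L-1,b\}$. By Lemma 4.1 and Lagrange's formula at the $L$ points $1/x$, $x\in\mathcal B$,

$$\Lambda_s(\mathbf b)=\sum_{x\in\mathcal B}w_x\Lambda_s(\mathbf b\,x),\qquad w_x=\prod_{y\in\mathcal B\setminus\{x\}}\frac{x}{x-y}. \tag{4}$$

Here $w_b>0$, while $|w_x|\le C/b$ for $x\ne b$. Let $\mathcal B_+$ and $\mathcal B_-$ be the letters of positive and negative weight. Then $b\in\mathcal B_+$, and

$$\mu:=\sum_{x\in\mathcal B_-}|w_x|\le C/b .$$

*Step 2: Cancellation.* For a word $\mathbf b$, let $|w_{\mathbf b}|$ be the product of $|w_x|$ over its letters. Define positive measures

$$\mathsf A_\ell=\sum_{\mathbf b\in\mathcal B_-^{\ell}}|w_{\mathbf b}|\Lambda_s(\mathbf b),\qquad\mathsf B_\ell=\sum_{\mathbf b\in\mathcal B_-^{\ell-1}\times\mathcal B_+}|w_{\mathbf b}|\Lambda_s(\mathbf b).$$

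Thus $\mathsf A_0$ corresponds to the empty word, and $\mathsf A_\ell$ has mass $\mu^\ell$. Moving the negative terms in (4) to the left gives $\mathsf A_{\ell-1}+\mathsf A_\ell=\mathsf B_\ell$. Therefore

$$\mathsf A_0+\mathsf B_2+\mathsf B_4+\cdots+\mathsf B_L=(\mathsf B_1+\mathsf B_3+\cdots+\mathsf B_{L-1})+\mathsf A_L, \tag{5}$$

since both sides equal $\mathsf A_0+\cdots+\mathsf A_L$.

Normalize the weights on the left of (5) to obtain a distribution on words of even length. Normalize those inside the parentheses to obtain a distribution on words of odd length. By (5), the two resulting mixtures of the laws $\Lambda_s(\mathbf b)$ are within $\mu^L$ in total variation, for either $s$. Under the even distribution, the empty word has probability $(1+\mu+\cdots+\mu^L)^{-1}\ge1-\mu$.

*Step 3: The priors.* Take $F=2\lceil n^{1+\gamma}\rceil$ independent trees, half with $s=0$ and half with $s=1$. Under $\Pi_\sigma$, a tree draws its word from the even distribution if $s=\sigma$, and from the odd distribution otherwise. In either case $s+\ell\equiv\sigma\pmod 2$, so every tree is paired with the same correlation matrix $\Sigma^{(\sigma)}$. Let $\nu$ choose a uniform tree and then a uniform leaf.

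Only the last letter of a word can equal $b$. The total number of leaves is therefore at most $FL^Lb\le Cn^{1+2\gamma}\le n^{1+\delta}$. Every vertex is at most $L$ steps from the root, and each step moves a coordinate by at most $\sqrt\rho/2$. This proves (i). It also shows that the kernels are only applied to points of $[1/4,3/4]^d$.

Under $\Pi_\sigma$, half of the trees use the even distribution. By Markov's inequality, with probability at least $1-\sqrt\mu$, all but a fraction $\sqrt\mu$ of these consist of the root alone. In that case $\nu(\{\theta^0\})\ge(1-\sqrt\mu)/2$, and the entropy of $\nu$ is at most

$$\log2+\tfrac12(1+\sqrt\mu)(1+\delta)\log n\le(\tfrac12+\delta)\log n$$

for large $n$. This proves (ii).

*Step 4: Indistinguishability.* The assignment of samples to trees has the same law under both priors. The probability that some tree receives more than $L$ samples is at most

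$$n^{L+1}/F^L\le n^{1-\gamma L}\le1/n .$$

Condition on any other assignment. The data from different trees are independent, and at most $n$ trees are used. For each tree, the laws of its samples under the two priors are marginals of the two mixtures in Step 2. The conditional total variation distance is thus at most $n\mu^L\le Cn^{1-\gamma L}\le C/n$. This proves (iii).

Finally, $\|\Sigma^{(1)}-\Sigma^{(0)}\|_{\mathcal M}\ge2\rho/3$, so no estimate is at distance less than $\rho/3$ from both matrices. By (iii), the two error probabilities sum to at least $1-C/n$. $\square$
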